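# Exact principal geodesic analysis can be exponentially worse than its linear approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal geodesic analysis (PGA) is usually replaced by principal component analysis (PCA) in a tangent space, and the replacement is judged against the exact procedure. This paper examines the exact procedure itself, in the form that successively minimizes the mean squared distance to geodesic subspaces through the intrinsic mean. Its residual after $k$ steps is compared with that of the best such subspace of dimension $k$. In spheres and hyperbolic spaces, for data within a small distance $R$ of the mean, tangent PCA is within a factor $1+O(R^2)$ of optimal for every $k$. It is shown that exact PGA shares this property in spheres, but that in hyperbolic spaces its worst-case ratio grows exponentially in $k$ for every $R>0$. The transition is found exactly. If $R\to0$ and $R\log k\to\tau$, the worst-case ratio tends to $\sec^2\{\pi\tau/(2\tau_*)\}$ for $\tau<\tau_*=\pi^2\sqrt{3/8}$, and to infinity otherwise. In a manifold of dimension at least three, near any point where the sectional curvatures are not all equal, the ratio can be infinite already for $k=2$.

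## 1. Introduction

Principal component analysis (PCA) selects directions one at a time, and for every $k$ the first $k$ of them span a best-fitting $k$-dimensional subspace. This property is what justifies its use for dimension reduction.

*Principal geodesic analysis* (PGA) [8, 9] carries the successive construction over to a Riemannian manifold. Each step adds the tangent direction at the intrinsic mean that most reduces the distance from the data to the exponentiated span. The steps are expensive, so in practice PCA is applied to the Riemannian logs of the data instead. Algorithms for exact PGA were given in [20] and, for a variant in constant curvature, in [3]. The two procedures were compared experimentally in [19]. Then in [14] Lazar and Lin expanded the exact directions in a scaling parameter, in order to learn how scale and curvature govern what is lost by linearizing.

In these comparisons exact PGA serves as the benchmark. Its first direction is optimal by definition. It is understood that the later subspaces need not be, as noted in [21], where the loss is changed so that optimal subspaces are nested. Backward procedures [4, 10] and optimization over flags [17] have also been proposed, and in [5] the hyperbolic objective was seen to have non-optimal local minima. To our knowledge it has not been determined how far from optimal the successive construction can be when every step is solved globally.

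In this paper we answer this question. Take data within distance $R$ of their mean, and consider the ratio of the residual of exact PGA after $k$ steps to the least residual of a $k$-dimensional geodesic subspace through the mean.

1. In the unit spheres, for $R<\pi/2$, the ratio is at most $(2R/\sin 2R)^3$, whatever $k$ and the dimension (Theorem 1).

2. In the hyperbolic spaces the worst-case ratio, over all dimensions and sample sizes, grows exponentially in $k$ for every $R>0$. As $R\to0$ with $R\log k\to\tau$, it tends to
$$\sec^2\Big(\frac{\pi\tau}{2\tau_*}\Big)\quad\text{for }\tau<\tau_*=\pi^2\sqrt{3/8}\approx6.04,$$
and to infinity for $\tau\ge\tau_*$ (Theorem 2).

3. In dimension at least three, near any point where the sectional curvatures are not all equal, there are four data points that tangent PCA fits perfectly with two components and exact PGA does not (Theorem 3).

In hyperbolic space tangent PCA is always within a factor $(\sinh R/R)^2$ of optimal. Thus exact PGA can be exponentially worse than its own linear approximation, by the very criterion it minimizes.

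Exponential losses are known for other greedy methods, such as pivoted orthogonalization [11] and reduced basis selection [2], and error propagation in inexact deflation is studied in [15]. Here the steps are exact. We view PGA as a Gram–Schmidt process whose weights change monotonically, in a direction set by the sign of the curvature. Increasing weights lead to triangular truncation of a matrix. The logarithmic growth of this operation is classical, appearing in the Menshov–Rademacher theorem and Menshov's example [13], and with its sharp constant in [1]. We need a nonlinear form of that estimate, and its extremal turns out to be the conformal map of the disk onto an ellipse. We also use the known principle that Toeplitz matrices whose symbol winds about zero have exponentially large inverses [18].

*1.1. Outline*

Section 2 gives notations and definitions. In Section 3 the problem in constant curvature is reduced to a bound on a Gram matrix. Spheres are treated in Section 4 and hyperbolic spaces in Section 5. Section 6 treats non-constant curvature, which includes the positive definite matrices. In Section 7 we discuss the results and their limits.

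## 2. Notations and Definitions

Let $M$ be a complete connected Riemannian manifold of dimension $n$, with distance $\mathrm d$, exponential map $\mathrm{Exp}$ and log map $\mathrm{Log}$. The sphere and the hyperbolic space of curvature $1$ and $-1$ are $S^n$ and $\mathbb H^n$. Orthogonal projection to a subspace $V$ is $P_V$, and $\|\cdot\|$ is the operator norm.

**Definition 1.** An *intrinsic mean* of data $p_1,\dots,p_N\in M$ is a minimizer $\mu$ of $\sum_i\mathrm d(\mu,p_i)^2$. The *radius* of the data is $\max_i\mathrm d(\mu,p_i)$. We write $q_i=\mathrm{Log}_\mu(p_i)$.

**Definition 2.** For a subspace $V\subset \mathrm T_\mu M$, let $H(V)$ be the image under $\mathrm{Exp}_\mu$ of the vectors in $V$ shorter than the injectivity radius at $\mu$. The *residual* of $V$ and the *optimal residual* are
$$E(V)=\frac1N\sum_{i=1}^N\mathrm d\{p_i,H(V)\}^2,\qquad E_k^*=\inf_{\dim V=k}E(V).$$

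The restriction on length has no effect in spheres or in simply connected manifolds of non-positive curvature. Elsewhere it keeps geodesics from returning to the data after long excursions.

**Definition 3.** *Exact PGA* sets $V_0=\{0\}$ and $V_j=V_{j-1}\oplus\mathbb Rv_j$, where the *PGA direction* $v_j$ is a unit vector in $V_{j-1}^\perp$ globally minimizing $E(V_j)$. *Tangent PCA* returns a $k$-dimensional subspace $\hat V_k$ minimizing $\sum_i|P_{V^\perp}q_i|^2$.

This is the residual form of PGA used in [14].

**Definition 4.** The *worst-case ratio* $\Gamma_{\mathbb H}(k,R)$ is the supremum of $E(V_k)/E_k^*$ over all $n>k$, all data in $\mathbb H^n$ of radius at most $R$, and all choices of PGA directions, with $0/0=1$. We define $\Gamma_S(k,R)$ in the same way for spheres.

In Sections 3–5, $c$ and $C$ are positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

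## 3. Residuals of PGA in constant curvature

Let $M$ be $S^n$, with $R<\pi/2$, or $\mathbb H^n$, and identify $\mathrm T_\mu M$ with $\mathbb R^n$. Suppose $q$ makes an angle $\alpha$ with $V$. The distance $d$ from $\mathrm{Exp}_\mu(q)$ to $H(V)$ satisfies $\sin d=\sin|q|\sin\alpha$ in $S^n$ and $\sinh d=\sinh|q|\sin\alpha$ in $\mathbb H^n$. In particular $d$ lies between $|q|\sin\alpha$ and $\sin|q|\sin\alpha$, respectively $\sinh|q|\sin\alpha$. Hence
$$E(\hat V_k)\le(R/\sin R)^2E_k^*\ \text{ in }S^n,\qquad E(\hat V_k)\le(\sinh R/R)^2E_k^*\ \text{ in }\mathbb H^n.\tag{1}$$

Rescale each $q_i$ to a vector $y$ of length $\sin|q_i|$, respectively $\sinh|q_i|$, and let $\nu$ be the empirical measure of these vectors. Then
$$E(V)=\int\Phi(r_V)\,d\nu,\qquad r_V(y)=|P_{V^\perp}y|^2,\tag{2}$$
where $\Phi(s)=\arcsin^2\sqrt s$, respectively $\operatorname{arcsinh}^2\sqrt s$. We use (2) to define PGA for any finite measure $\nu$ on the corresponding ball. We have
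$$\Phi'(s)=\int_0^1\frac{dt}{1\mp s(1-t^2)},$$
with the upper sign for $S^n$. So $\Phi$ is convex in $S^n$, while in $\mathbb H^n$ it is concave with $|\Phi''|\le2/3$. On the range of the data, $\Phi'$ lies in $[a,a\gamma^2]$, where
$$\gamma^2=\frac{2R}{\sin2R},\ a=1\ \text{ in }S^n,\qquad \gamma^2=\frac{\sinh2R}{2R},\ a=\gamma^{-2}\ \text{ in }\mathbb H^n.$$

For $v$ in the unit ball of $V^\perp$ define the *gain*
$$\Delta_V(v)=\int\{\Phi(r_V)-\Phi(r_V-\langle y,v\rangle^2)\}\,d\nu .$$
The direction $v_j$ maximizes $\Delta_{V_{j-1}}$ over unit vectors. Differentiating gives
$$\int\Phi'(r_{V_j})\langle y,v_j\rangle\langle y,x\rangle\,d\nu=0\quad\text{for all }x\in V_j^\perp.\tag{3}$$

The PGA directions stay in the span of the data until that span is exhausted, and projecting a subspace to that span does not increase its residual. So in bounding the ratio we may assume that the data span $\mathbb R^n$ and $n>k$.

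Define weights $\omega_j=\Phi'(r_{V_j})/a\in[1,\gamma^2]$ for $j\le k$, and $\omega_j=\omega_k$ for $j>k$. Complete $v_1,\dots,v_k$ by an orthonormal basis of $V_k^\perp$ that diagonalizes the form $\int\omega_k\langle y,\cdot\rangle^2d\nu$. Let $y_j$ be the coordinates of $y$ in the resulting basis, and put $a_j=y_j/(\int\omega_jy_j^2\,d\nu)^{1/2}$. By (3),
$$\int\omega_{\min(j,l)}\,a_ja_l\,d\nu=\mathbf 1\{j=l\}.\tag{4}$$

**Proposition.** Let $G=(\int a_ja_l\,d\nu)_{j,l\le n}$. Then $E(V_k)\le\gamma^4E_k^*/\lambda_{\min}(G)$.

PROOF. Put $\lambda_j=\int y_j^2\,d\nu$. For $j\le k<l$, optimality of $v_j$ gives
$$a\gamma^2\lambda_j\ge\Delta_{V_{j-1}}(v_j)\ge\Delta_{V_{j-1}}(v_l)\ge a\lambda_l.$$
So any $n-k$ of the $\lambda_j$ have sum at least $\gamma^{-2}\sum_{l>k}\lambda_l$. Since $\omega_j\ge1$, we have $\int yy^\top d\nu\succeq\lambda_{\min}(G)\,\mathrm{diag}(\lambda_j)$. Also $E_k^*$ is at least $a$ times the sum of the $n-k$ smallest eigenvalues of $\int yy^\top d\nu$. Therefore
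$$E_k^*\ge a\gamma^{-2}\lambda_{\min}(G)\sum_{l>k}\lambda_l,\qquad\text{while}\qquad E(V_k)\le a\gamma^2\sum_{l>k}\lambda_l.\qquad\square$$

## 4. PGA in $S^n$

**Theorem 1.** For $0<R<\pi/2$ and every $k$, $\ \Gamma_S(k,R)\le(2R/\sin2R)^3$.

PROOF. By (4) and summation by parts, for $x\in\mathbb R^n$,
$$|x|^2=\int\omega_1\Big(\sum_jx_ja_j\Big)^2d\nu+\sum_{m\ge2}\int(\omega_m-\omega_{m-1})\Big(\sum_{j\ge m}x_ja_j\Big)^2d\nu.\tag{5}$$
The residuals $r_{V_j}$ decrease with $j$ and $\Phi$ is convex, so $\omega_m\le\omega_{m-1}$. Thus $|x|^2\le\gamma^2x^\top Gx$, and the Proposition gives the bound $\gamma^6$. $\square$

**Remark 4.1.** In $\mathbb H^n$ the weights increase, so the last sum in (5) has the opposite sign. The next section shows that this sum can account for almost all of $|x|^2$.

## 5. PGA in $\mathbb H^n$

**Theorem 2.** Let $\tau_*=\pi^2\sqrt{3/8}$.

(a) If $R\to0$ and $R\log k\to\tau\in[0,\infty]$, then
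$$\Gamma_{\mathbb H}(k,R)\to\begin{cases}\sec^2\{\pi\tau/(2\tau_*)\},&\tau<\tau_*,\\ \infty,&\tau\ge\tau_*.\end{cases}$$

(b) For all sufficiently small $R$ and all $k$,
$$cR^6ke^{-\tau_*/R}-C\log(1/R)\le\log\Gamma_{\mathbb H}(k,R)\le Cke^{-\tau_*/R}+C\log(1/R).$$

(c) For all sufficiently large $R$ and all $k$,
$$(ce^R/R^4)^{k-1}\le\Gamma_{\mathbb H}(k,R)\le(Ce^{2R})^{k+3}.$$

The lower bounds hold even if ties between PGA directions are broken in the most favorable way.

Since $\Gamma_{\mathbb H}$ is non-decreasing in $R$, it grows exponentially in $k$ for every fixed $R>0$. By (1), so does the supremum of $E(V_k)/E(\hat V_k)$, and this supremum also has the limit in (a).

*5.1. The conformal map onto an ellipse*

Put $\delta=\gamma^2-1$ and define $\xi>0$ by $\cosh2\xi=\gamma$. Let $\mathcal E\subset\mathbb C$ be the open ellipse with foci $\pm1$ and semi-axes
$$\cosh\xi=\sqrt{(\gamma+1)/2},\qquad\sinh\xi=\sqrt{(\gamma-1)/2}.$$
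Let $f$ map the unit disk conformally onto $\mathcal E$, with $f(0)=0$ and $f'(0)>0$. It is odd, has real coefficients, and is analytic across the unit circle.

We use Schwarz's formula for this map [16, Ch. VI]. Let $\kappa\in(0,1)$ be the modulus whose complete elliptic integrals satisfy $K'/K=4\xi/\pi$. Then $f(\sqrt\kappa)=1$ and
$$f(r)=\sin\Big\{\frac{\pi}{2K}\int_0^r\frac{dt}{\sqrt{(\kappa-t^2)(1-\kappa t^2)}}\Big\},\qquad0\le r\le\sqrt\kappa.\tag{6}$$

**Lemma 1.** As $R\to0$ we have $1-\kappa\sim8e^{-\tau_*/R}$ and $1-f(\kappa)\ge cR^2$. If also $R\log\{1/(1-r)\}\to\tau<\tau_*$ with $0<r<1$, then $f(r)\to\sin\{\pi\tau/(2\tau_*)\}$.

PROOF. We have $\sinh^22\xi=\delta=\frac23R^2+O(R^4)$, so $\pi K/K'=\pi^2/(4\xi)=\tau_*/R+O(R)$. The standard limits $K'\to\pi/2$ and $1-\kappa^2\sim16e^{-\pi K/K'}$ give the first claim, and also $K\sim\tau_*/(2R)$.

On $[\kappa,\sqrt\kappa]$ the integrand in (6) is at least $1/\{\sqrt3(1-\kappa)\}$. Its integral over this interval is therefore at least $1/4$ for small $R$. Hence $f(\kappa)\le\cos\{\pi/(8K)\}$, which gives the second claim.

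In the last claim $(1-\kappa)/(1-r)\to0$, so the integrand is $\{1+o(1)\}/(1-t^2)$ uniformly on $[0,r]$. Thus $R$ times the integral tends to $\tau/2$. $\square$

*5.2. Upper bounds*

We keep the notation of Section 3 and work in the complex Hilbert space $\mathcal H=L^2(\nu\otimes dt)$, $t\in[0,1]$. Let $m(y,t)$ be the first $j\le k$ with $\omega_j(y)>1+\delta t$, or $k+1$ if there is none. Define operators from $\mathbb C^n$ to $\mathcal H$ by
$$Ae_j=a_j,\qquad Ue_j=a_j\mathbf 1\{m\le\min(j,k)\},\qquad L=A-U.$$
The weights increase, so the indicator has $t$-integral $(\omega_j-1)/\delta$. Hence $G=A^*A$, and (4) becomes
$$A^*A+\delta U^*U=I.\tag{7}$$

On $\mathcal H\oplus\mathbb C^n$ define
$$X(h,x)=\sqrt{\gamma\delta}\,(Ux,\,-L^*h/\gamma).$$
For a unit vector $w=(h,x)$, the real and imaginary parts of $\langle Xw,w\rangle$ are
$$\sqrt{\gamma\delta}\,\mathrm{Re}\langle(U-L/\gamma)x,h\rangle\quad\text{and}\quad\sqrt{\gamma\delta}\,\mathrm{Im}\langle(U+L/\gamma)x,h\rangle.\tag{8}$$
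Expanding the squares and using (7),
$$\frac{\gamma(\gamma-1)}2|(U-L/\gamma)x|^2+\frac{\gamma(\gamma+1)}2|(U+L/\gamma)x|^2=|x|^2.$$
Since $|x||h|\le1/2$, it follows that $\langle Xw,w\rangle\in\overline{\mathcal E}$.

Give degree $2i-1$ to the functions in $\mathcal H$ supported on $\{m=i\}$, and degree $2\min(j,k)$ to $e_j$. The degrees run from $1$ to $2k+1$, and $X$ strictly lowers degree. Let $D_z$ multiply the part of degree $i$ by $z^i$. Then $X(z)=D_z^{-1}XD_z$ is a polynomial in $z$ of degree at most $2k$. It vanishes at $0$ and is unitarily equivalent to $X$ when $|z|=1$.

So $p(z)=\langle X(z)w,w\rangle$ maps the open disk into the convex set $\mathcal E$, with $p(0)=0$. By Schwarz's lemma, $p(r)\in f(\{|z|\le r\})$ for $0<r<1$. This set is convex by Study's theorem [7], and it is symmetric in both axes. Therefore
$$|\mathrm{Re}\langle X(r)w,w\rangle|\le f(r).\tag{9}$$

*Part (a).* Let $\tau<\tau_*$ and $r=1-R/k$. Bernstein's inequality gives $|p(1)-p(r)|\le2R\cosh\xi$. By (8) and (9),
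$$\tfrac12\sqrt{\gamma\delta}\,\|U-L/\gamma\|\le f(r)+O(R).$$
Now $U-L/\gamma=(1+1/\gamma)U-A/\gamma$ and $\|A\|\le1$, so $\sqrt\delta\|U\|\le f(r)+O(R)$. By (7) and Lemma 1,
$$\lambda_{\min}(G)=1-\delta\|U\|^2\ge\cos^2\{\pi\tau/(2\tau_*)\}-o(1).$$
The Proposition gives the upper bound in (a).

*Parts (b) and (c).* Let $0<r<\sqrt\kappa$. By (9), $\|\{I\pm X(r)\}^{-1}\|\le1/\{1-f(r)\}$. Averaging the two inverses and undoing the conjugation,
$$\|(I-X^2)^{-1}\|\le r^{-2k}/\{1-f(r)\}.$$
The operator $I-X^2$ is block diagonal, and its block on $\mathbb C^n$ is $I+\delta L^*U=A^*(A+\delta U)$. By (7) and Cauchy–Schwarz, $\|A+\delta U\|\le\gamma$. Passing to the adjoint gives $|x|\le\gamma\|(I-X^2)^{-1}\||Ax|$. So by the Proposition
$$\Gamma_{\mathbb H}(k,R)\le\frac{\gamma^6r^{-4k}}{\{1-f(r)\}^2}\qquad\text{for all }R>0,\ 0<r<\sqrt\kappa.\tag{10}$$

For (b) take $r=\kappa$ and use Lemma 1. For (c) take $r=1/(2\cosh\xi)$. Schwarz's lemma gives $f(r)\le1/2$, so $r<\sqrt\kappa$, and the right side of (10) is at most $4\gamma^6(16\gamma^2)^k$. Finally $\gamma^2\le e^{2R}$.

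*5.3. From measures to data*

Concavity of $\Phi$ gives two properties of the gain:
$$\Delta_V(tv)\le t^2\Delta_V(v)\quad(0\le t\le1),\qquad\Delta_V(v)\le\Delta_{V'}(v)\quad(V\subset V',\ v\perp V').\tag{11}$$
Call a measure *symmetric* if it is invariant under $y\mapsto-y$. Mass placed "at $\pm y$" is divided equally between the two points.

**Lemma 2.** Let $\nu$ be a finite symmetric measure whose support spans $\mathbb R^n$ and lies in the open ball of radius $\sinh R$. Let $\Theta>0$. Each of the following conditions implies $\Gamma_{\mathbb H}(k',R)\ge\Theta$ for all $k'\ge k$, even with the most favorable tie-breaking.

(i) $k<n$, and $E(V_k)\ge\Theta E_k^*$ for every choice of PGA directions of $\nu$.

(ii) $k=n$, and there is a bounded odd Borel function $z$ with $\int z^2d\nu>0$ such that, for every choice of PGA directions, the solution $\beta\in\mathbb R^n$ of
$$\int\Phi'(r_{V_j})\langle y,v_j\rangle\{z-\langle\beta,y\rangle\}\,d\nu=0,\qquad j=1,\dots,n,\tag{12}$$
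satisfies $\int\{z-\langle\beta,y\rangle\}^2d\nu\ge\Theta\int z^2d\nu$.

PROOF. If measures on a fixed ball converge weakly, their residual functions converge uniformly. By induction on $j$, any limit of their PGA directions is then a choice of PGA directions for the limit measure.

(i) Normalize $\nu$ and approximate it by symmetric empirical measures. The corresponding data have mean $\mu$, since the mean in $\mathbb H^n$ is unique. The observation above settles $k'=k$.

To pass from $k$ to $k+1$, first add a new axis and put a large mass at a symmetric pair of points on it. By (11) this axis is the first PGA direction, and the later directions are those of $\nu$. The PGA residual is unchanged and the optimal residual does not increase.

(ii) By (3), the system (12) is triangular with positive diagonal in the basis $(v_j)$. Let $\nu^\eta$ be the image of $\nu$ under $y\mapsto(y,\eta z(y))\in\mathbb R^{n+1}$. Take any sequence $\eta\to0$ and any PGA directions of $\nu^\eta$. Along a subsequence, the first $n$ directions converge to PGA directions of $\nu$. Their span is then a hyperplane with normal $(-\beta_\eta,1)$, where $\beta_\eta\to0$.

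Equation (3), with $x$ equal to this normal, is a linear system for $\beta_\eta/\eta$ whose coefficients converge to those of (12). So $\beta_\eta/\eta\to\beta$, and the PGA residual is
$$\eta^2\int\{z-\langle\beta,y\rangle\}^2d\nu+o(\eta^2).$$
The hyperplane $\mathbb R^n$ has residual at most $\eta^2\int z^2d\nu$. Hence, for any constant below $\Theta$, (i) applies to $\nu^\eta$ once $\eta$ is small. $\square$

*5.4. Data of large radius*

We prove the lower bound in (c). It is trivial for $k=1$, so let $k\ge2$. Put
$$\rho=\tfrac12\sinh R,\qquad\Lambda=C_0R^2\rho,\qquad m_0=\rho^{3/2}\Phi'(\rho)/\Phi'(1)=O(R\sqrt\rho),$$
where $C_0$ is a large constant. In $\mathbb R^k$, *level* $j$ consists of

- mass $4^{-j}\Lambda$ at $\pm e_j$;
- if $j<k$, mass $4^{-j}$ at $\pm x_j$, where $x_j=\rho e_j+\sqrt\rho\,e_{j+1}$;
- if $j<k$, mass $4^{-j}m_0$ at $\pm(e_j-e_{j+1})$.

We claim that $v_j=\pm e_j$ for every $j$. Suppose this holds before step $j$. Compare the gain of $v=\cos\theta\,e_j+\sin\theta\,e$ with that of $e_j$, where $0<\theta\le\pi/2$ and $e$ is a unit vector orthogonal to $e_1,\dots,e_j$. We measure in units of $4^{-j}$.

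By (11), the atoms on the axes lose at least $\frac34\Lambda\Phi(1)\sin^2\theta$. The other atoms of earlier levels cannot do better than they do at $e_j$. The other atoms of later levels gain $O(R^2+m_0)\sin^2\theta$.

Let $\varphi(\theta)$ be the gain from the two remaining pairs of level $j$. The choice of $m_0$ gives $\varphi'(0)=0$. For $\theta\le c/\sqrt\rho$, the vector $p=x_j-\langle x_j,v\rangle v$ has length at least $\sqrt\rho/2$, and its first two derivatives in $\theta$ are $O(\rho)$. The function $\operatorname{arcsinh}^2|p|$ has gradient $O(R/|p|)$ and Hessian $O(R/|p|^2)$. So $\varphi''=O(R\rho)$ on this range. For larger $\theta$ we have $\varphi(\theta)-\varphi(0)\le R^2+O(m_0\theta)$. In both cases $\varphi(\theta)-\varphi(0)\le CR^2\rho\theta^2$. The claim follows when $C_0$ is large.

Let $z(\pm e_1)=\pm1$ and $z=0$ elsewhere. The matrix of (12) is lower bidiagonal. Its diagonal entries are $\asymp4^{-j}\Lambda$, and its $(j+1,j)$ entry is $4^{-j}(\rho^{3/2}-m_0)$. The right side is $(\Lambda/4)e_1$. Therefore
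$$|\beta_k|\ge c\,(c\sqrt\rho/R^2)^{k-1}.$$
Counting only the atoms $\pm e_k$, Lemma 2(ii) applies with $\Theta=4^{1-k}\beta_k^2$. This proves (c).

*5.5. Data of small radius*

Let $R$ be small and let $J\ge1$ be an integer. All estimates below are uniform in $J$. We first give an extremal solution of (7), and then a measure whose exact PGA realizes it.

**The matrix.** Write $u=f/\sqrt{\gamma\delta}=\sum_{i\ge0}u_iz^{2i+1}$. The image of $u$ has area and perimeter $O(1/R)$. The area formula gives the first bound below. Hardy's inequality [6], which bounds the sum of the absolute values of the coefficients by half the perimeter, gives the second:
$$\sum_i(i+1)u_i^2=O(1/R),\qquad\sum_i|u_i|=O(1/R).\tag{13}$$

From now on $A$ is the matrix with rows $A_m\in\mathbb R^J$, $m\in\mathbb Z$, given by
$$A_{mj}=u_{j-m}\quad(m\le j),\qquad A_{mj}=-\gamma u_{m-j-1}\quad(m>j),$$
and $U$ is its part with $m\le j$. On the unit circle $f$ takes values in $\partial\mathcal E$, which says that $|u-\gamma\bar u|^2+\delta|u|^2=1$. The entry $(Ax)_m$ is the coefficient of $z^{1-2m}$ in $(u-\gamma\bar u)\sum_jx_jz^{-2j}$, and likewise for $U$ and $u$. So (7) holds by Parseval's identity.

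For $0\le j\le J$ set
$$G_j=\sum_m(1+\delta\mathbf 1\{m\le j\})A_mA_m^\top,\qquad g=\frac{\gamma-1}{2\gamma}\asymp R^2.$$
If $x_l=0$ for $l<j$, then (7) gives
$$x^\top G_jx=|x|^2-\delta\sum_{m>j}(Ux)_m^2\le|x|^2-g\sum_{l>j}x_l^2.\tag{14}$$
For the inequality, note that $(Ux)_{m>j}$ is obtained from $(x_l)_{l>j}$ by a square triangular Toeplitz matrix. Its inverse has norm at most $\sup_{|z|\le1}|z/u(z)|=\sqrt{\gamma\delta}/\sinh\xi$.

Let $T^0_{jl}=(G_j)_{jl}$ for $1\le j,l\le J$. By (7), $T^0=I+\delta U^\top(A-U)$. Multiplying out shows that $T^0$ is lower triangular and Toeplitz, and that $T^0_{jl}$ is the coefficient of $\zeta^{j-l}$ in
$$t(\zeta)=1-f(\sqrt\zeta)^2.\tag{15}$$

**The measure.** Put
$$\rho=\sinh R,\qquad B=\lceil R^{-6}\rceil,\qquad\sigma^2=\frac{\rho^2}{B(1-g/2)}\asymp R^8.$$
Let $\mathbb R^n=\mathbb R^J\oplus W_1\oplus\dots\oplus W_{J+1}$ with $\dim W_i=B$. Write $y_j=\langle y,e_j\rangle$ for the coordinates in $\mathbb R^J$, and set
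$$F_0=\{0\},\qquad F_j=W_1\oplus\dots\oplus W_j\oplus\mathrm{span}(e_1,\dots,e_j).$$
The block $W_i$ will act as a switch. Once PGA has used it up, the weight of the $i$th group of data rises from about $1$ to about $\gamma^2$.

Partition the rows into $I_1=\{m\le1\}$, $I_i=\{i\}$ for $1<i\le J$, and $I_{J+1}=\{m>J\}$. By (13), $b_i=\sum_{m\in I_i}|A_m|^2=O(1/R)$. Let the random vector $s_i$ equal $\pm\sigma\sqrt{b_i}A_m/|A_m|$ with probability $|A_m|^2/b_i$, for $m\in I_i$. Then
$$\mathbb E\,s_is_i^\top=\sigma^2\sum_{m\in I_i}A_mA_m^\top,\qquad|s_i|^2=O(R^7).$$
Let $x_i$ be independent of $s_i$ and uniform on the sphere of radius $\rho$ in $W_i$. *Group* $i$ is the law of $x_i+s_i$, with total mass $w_i$.

Only group $i$ contributes to $\Delta_{F_{i-1}}(v)$ for a unit vector $v\in W_i$. This gain does not depend on $v$, and it equals $w_i\Phi'(\rho^2)(\rho^2/B)\{1+O(R^7)\}$. We can therefore choose $w_i=1+O(R^7)$ so that
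$$\Delta_{F_{i-1}}(v),\ \text{ for unit }v\in W_i,\ \text{ is strictly decreasing in }i.\tag{16}$$

Consider the $J\times J$ matrix
$$T_{jl}=\frac{\gamma^2}{\sigma^2}\int\Phi'(r_{F_j})\,y_jy_l\,d\nu,$$
and let $T'$ be the contribution of the groups. On group $i$ we have $\gamma^2\Phi'(r_{F_j})=1+\delta\mathbf 1\{i\le j\}+O(R^7)$. Thus
$$|T'_{jl}-T^0_{jl}|\le CR^7\sum_m|A_{mj}A_{ml}|.$$
By (13), the absolute row and column sums of $T'-T^0$ are $O(R^5)$.

The measure $\nu$ consists of the groups together with the following *auxiliary atoms*:

- for each $j<l$, mass $|T'_{jl}|/\{\gamma^2\Phi'(\sigma^2)\}$ at $\pm\sigma\{e_j-\mathrm{sign}(T'_{jl})e_l\}$;
- for each $j$, mass $R^5$ at $\pm\sigma e_j$.

The pair indexed by $j<l$ cancels $T'_{jl}$ exactly and changes no other entry above the diagonal. The second moment matrix of the auxiliary atoms has norm $O(\sigma^2R^5)$. By the bounds on row and column sums,
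$$T\text{ is lower triangular and }\|T-T^0\|=O(R^5).\tag{17}$$

Using $\|A\|\le1$ and $\mathbb E\langle x_i,v\rangle^4\le3\rho^4|P_{W_i}v|^4/B^2$, we also have, for $|v|\le1$,
$$\int\langle y,v\rangle^2d\nu=O(\sigma^2),\qquad\int\langle y,v\rangle^4d\nu=O(\sigma^4/R).\tag{18}$$

**Lemma 3.** For small $R$, every choice of PGA directions of $\nu$ consists, in order, of a basis of $W_1$, then $\pm e_1$, then a basis of $W_2$, then $\pm e_2$, and so on, ending with a basis of $W_{J+1}$.

PROOF. Suppose PGA has reached $V=F_{j-1}\oplus W'$ with $W'\subset W_j$. Put
$$\varpi=\gamma^2\Phi'\{\rho^2(1-\dim W'/B)\}\in[1,\gamma^2].$$
Let $\varpi_i$ equal $\gamma^2$, $\varpi$ or $1$ according as $i<j$, $i=j$ or $i>j$. On $V^\perp$ define
$$Q(v)=\sigma^{-2}\sum_i\varpi_i\,\mathbb E\langle x_i+s_i,v\rangle^2,\qquad\tilde\Delta=\gamma^2\sigma^{-2}\Delta_V .$$

*Step 1: the Hessian of $\tilde\Delta-Q$ has norm at most $\varepsilon=O(R^4)$ on the unit ball.*

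The second derivative of $\Phi(r)-\Phi(r-s^2)-\Phi'(r)s^2$ in $s$ lies in $[0,4s^2]$. By (18), replacing $\tilde\Delta$ with the quadratic form $\gamma^2\sigma^{-2}\int\Phi'(r_V)\langle y,v\rangle^2d\nu$ changes the Hessian by $O(R^7)$.

The auxiliary atoms contribute $O(R^5)$ to this form. On group $i\ne j$ we have $w_i\gamma^2\Phi'(r_V)=\varpi_i+O(R^7)$. On group $j$ the variable $|P_{V^\perp}x_j|^2$ has standard deviation $O(\rho^2/\sqrt B)$, so $w_j\gamma^2\Phi'(r_V)-\varpi$ is $O(R^5)$ in $L^2$. By Cauchy–Schwarz and (18), the resulting error is $O(R^{9/2})$. This proves Step 1.

Now let $e,e'\in V^\perp$ be orthonormal and $Q$-orthogonal, and put $v_\theta=\cos\theta\,e+\sin\theta\,e'$. Suppose $\tilde\Delta(v_\theta)$ is stationary at $\theta=0$. The function $\tilde\Delta-Q$ and its gradient vanish at the origin. So along $v_\theta$ it is bounded by $\varepsilon/2$, and its second derivative in $\theta$ is bounded by $2\varepsilon$. For $0\le\theta\le\pi/2$ this gives
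$$\tilde\Delta(v_\theta)\le\cos^2\theta\,\tilde\Delta(e)+\sin^2\theta\,\{Q(e')+3\varepsilon\}.\tag{19}$$
Note that $\varepsilon=o(g)$.

*Step 2: the case $W'\ne W_j$.*

Let $W=V^\perp\cap(W_j\oplus\dots\oplus W_{J+1})$. For $v\in W$ the gain is the sum of the gains of the components $P_{W_i}v$. By (11) and (16), its maximum over unit vectors of $W$ is attained only in $W_j\cap V^\perp$. On unit vectors there, $Q=\varpi(1-g/2)$. So the maximum of $\tilde\Delta$ on $W$ is at least $\varpi(1-g/2)-\varepsilon$.

The rest of $V^\perp$ is $\mathrm{span}(e_j,\dots,e_J)$. For a unit vector $e'$ in it, (14) gives
$$Q(e')\le\varpi\,e'^\top G_{j-1}e'\le\varpi(1-g).$$
For a unit vector $e\in W$, the symmetry $x_i\mapsto-x_i$ makes $\tilde\Delta(v_\theta)$ and $Q(v_\theta)$ even in $\theta$. So (19) applies, and it shows that no $v_\theta$ with $\theta>0$ is a maximizer. Hence the next direction lies in $W_j$.

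*Step 3: the case $W'=W_j$, $j\le J$.*

Here $Q$ is given by $G_j$ on $\mathrm{span}(e_j,\dots,e_J)$, and by $(1-g/2)I$ on the remaining blocks. By (14), $Q(e_j)=1$, and every unit vector $e'\in F_j^\perp$ is $Q$-orthogonal to $e_j$ with $Q(e')\le1-g/2$. The gain is stationary at $e_j$, by the triangularity in (17) and the same symmetry. So (19) shows that $\pm e_j$ are the only maximizers. $\square$

*5.6. Lower bounds at small radius*

The support of $\nu$ lies in the open ball of radius $\sinh(R+R^3)$. Replacing $R$ by $R+R^3$ affects neither the limit of $R\log k$ nor the order of $e^{-\tau_*/R}$. So it suffices to bound $\Gamma=\Gamma_{\mathbb H}(k,R+R^3)$. Given $k$, take the largest $J$ with $n=J+(J+1)B\le k$.

*Part (a).* The case $\tau=0$ is trivial. The case $\tau\ge\tau_*$ follows from the others by using a smaller $k$ in Lemma 2. So let $0<\tau<\tau_*$, in which case $R\log J\to\tau$.

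Choose $r$ with $r^{2J}=R$. Then $R\log\{1/(1-r)\}\to\tau$. The sequence $(r^{2l})_{l\ge1}$ is an eigenvector of the infinite triangular matrix $(u_{l-m})_{1\le m\le l}$, with eigenvalue $u(r)/r$. This matrix has norm at most $\cosh\xi/\sqrt{\gamma\delta}$. Cutting the sequence off after $J$ terms makes a relative error $R$. Hence $\sqrt\delta\|U\|\ge f(r)-O(R)$. By (7) and Lemma 1, some unit vector $x\in\mathbb R^J$ satisfies
$$|Ax|^2\le\cos^2\{\pi\tau/(2\tau_*)\}+o(1).$$

The hyperplane $x^\perp$ has residual at most $\sigma^2\{|Ax|^2+o(1)\}$. By Lemma 3, the normal of $V_{n-1}$ lies in $W_{J+1}$, so $E(V_{n-1})=\sigma^2\{1+o(1)\}$. Lemma 2(i) completes the proof of (a).

*Part (b).* If no $J\ge1$ is available, the bound is trivial. Otherwise we claim that
$$\|T^{-1}\|\ge\tfrac14\kappa^{-J/2}-\tfrac12.\tag{20}$$

The symbol (15) has exactly one zero in the closed disk, a simple zero at $\kappa$. On the unit circle $\sinh^2\xi\le|t|\le\cosh^2\xi$. Write $t=bh$ with $b(\zeta)=(\zeta-\kappa)/(1-\kappa\zeta)$. Then $|h|\ge\sinh^2\xi\asymp R^2$ on the disk.

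Let $M_b$ and $M_h$ be the multiplication operators on sequences of Taylor coefficients in $\ell^2(\{0,1,\dots\})$. Index $T-T^0$ from $0$, extend it by zeros, and put $Z=(T-T^0)M_h^{-1}$. By (17), $Z$ is lower triangular, has finitely many non-zero entries, and satisfies $\|Z\|=O(R^3)$. The operator $\hat T=(M_b+Z)M_h$ has leading block $T$ and norm at most $2$.

Introduce the norm $|x|_*=(\sum_i\kappa^{-i}x_i^2)^{1/2}$. In this norm $M_b$ is bounded by $\max_{|\zeta|=\kappa^{-1/2}}|b(\zeta)|\le4$. Also $Z^\top$ is bounded by $\|Z\|$. This follows from the maximum principle applied to the matrix polynomial $(z^{l-i}Z_{li})_{i\le l}$ at $z=\sqrt\kappa$.

The unit vector $x^0=\sqrt{1-\kappa^2}\,(\kappa^i)_i$ has $|x^0|_*\le\sqrt2$. Therefore
$$x=\sum_{i\ge0}(-M_bZ^\top)^ix^0$$
converges, with $|x|_*\le2$. In the usual norm $M_b$ is an isometry and $M_b^\top x^0=0$. It follows that $\langle x,x^0\rangle=1$ and $(M_b+Z)^\top x=0$. So $|x|\ge1$ and $\hat T^\top x=0$.

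Split $x=x'+x''$ after $J$ entries. Then $|x''|\le2\kappa^{J/2}$. Hence $|T^\top x'|\le4\kappa^{J/2}$, while $|x'|\ge1-2\kappa^{J/2}$. This proves (20).

Choose a unit vector $\chi\in\mathbb R^J$ with $|T^{-1}\chi|=\|T^{-1}\|$. Let $z(\pm\sigma e_j)=\pm\sigma\chi_j$ and $z=0$ elsewhere. By Lemma 3, the system (12) contains one equation for each $e_j$. By the symmetry $x_i\mapsto-x_i$, these equations involve only the component $\beta'$ of $\beta$ in $\mathbb R^J$, and they read
$$T\beta'=\gamma^2R^5\chi.$$
Counting only the atoms $\pm\sigma e_j$, Lemma 2(ii) gives $\Gamma\ge|\chi-\beta'|^2$. Together with (20) and $\Gamma\ge1$, this yields
$$\Gamma\ge cR^{10}\kappa^{-J}.$$
Since $J\ge k/(B+1)-2$, Lemma 1 gives the lower bound in (b). This completes the proof of Theorem 2. $\square$

## 6. PGA in non-constant curvature

Here a single step of the scale expansion of [14] is enough. Let $\mathrm R$ be the Riemann curvature tensor at $\mu$, with the convention that $\mathrm R(q,v,v,q)$ is the sectional curvature for orthonormal $q,v$.

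**Theorem 3.** Let $2\le k<n$, and suppose the sectional curvatures of $M$ at $\mu$ are not all equal. There are $q_1,\dots,q_{2k}\in\mathrm T_\mu M$ and $c_0>0$ such that, for all small $\epsilon>0$, the data $\mathrm{Exp}_\mu(\epsilon q_i)$ have intrinsic mean $\mu$ and
$$E(\hat V_k)=0,\qquad E(V_k)\ge c_0\epsilon^6$$
for every choice of PGA directions.

PROOF. There is an orthonormal basis $(e_i)$ with $\vartheta=\mathrm R(e_2,e_1,e_3,e_2)\ne0$. Otherwise, for each unit vector $e$, the form $\mathrm R(e,\cdot,\cdot,e)$ would be scalar on $e^\perp$. Planes sharing a line would then have equal curvature, and hence so would all planes.

Take the four vectors $\pm2e_1\pm e_2$ and the vectors $\pm e_l$ for $4\le l\le k+1$. They sum to zero, so $\mu$ is the unique mean for small $\epsilon$ [12]. They span a $k$-dimensional subspace $Y\perp e_3$. Tangent PCA returns $Y$, and $E(Y)=0$.

For a unit vector $v$, the standard expansion of distance in normal coordinates is
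$$\epsilon^{-2}\mathrm d\{\mathrm{Exp}_\mu(\epsilon q),\mathrm{Exp}_\mu(\epsilon sv)\}^2=|q-sv|^2-\tfrac13\epsilon^2s^2\mathrm R(q,v,v,q)+O(\epsilon^3).$$
The left side is smooth in $(\epsilon,s,v)$. For small $\epsilon$ it is strictly convex in $s$ on $|s|\le3|q|$, a range that contains the minimizer. Minimizing over $s$ and summing gives, with remainder in $C^1$,
$$2k\epsilon^{-2}E(\mathbb Rv)=\sum_i|q_i|^2-\langle\Sigma v,v\rangle-\frac{\epsilon^2}3\sum_i\langle q_i,v\rangle^2\mathrm R(q_i,v,v,q_i)+O(\epsilon^3),$$
where $\Sigma=\sum_iq_iq_i^\top$.

The top eigenvalue of $\Sigma$ is $16$ and is simple, so after a choice of sign $v_1\to e_1$. At $e_1$, the derivative of the $\epsilon^2$ term in the direction $e_3$ is $-32\vartheta\epsilon^2/3$. The Lagrange multiplier tends to $-32$, and $\Sigma e_3=0$. So the $e_3$ component of the stationarity equation gives
$$\langle v_1,e_3\rangle=\vartheta\epsilon^2/3+o(\epsilon^2).$$

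Thus the largest principal angle between $V_k$ and $Y$ is at least a constant times $\epsilon^2$. So is the distance from some $q_i$ to $V_k$. Since $\mathrm{Exp}_\mu$ is bi-Lipschitz near $0$, we obtain $E(V_k)\ge c_0\epsilon^6$. $\square$

**Remark 6.1.** By Schur's lemma, a point $\mu$ as in Theorem 3 exists in every connected manifold of dimension at least three that does not have constant curvature. For the metrics in [14], the theorem applies at every point of the positive definite matrices $P(m)$, $m\ge2$, and of the special orthogonal group $SO(m)$, $m\ge4$.

## 7. Discussion and conclusions

The difference between exact PGA and tangent PCA is usually read as an error of the linear approximation. For one component this is correct. For several components it can instead be an error of exact PGA. In dimension at least three, a finite guarantee relative to the optimal residual requires constant curvature. Among the simply connected spaces of constant curvature, a guarantee independent of $k$ holds at small radius exactly when the curvature is non-negative.

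In hyperbolic space the exponential rate per component is $e^{-\{\tau_*+o(1)\}/R}$, which is smaller than every power of the scale. This is why expansions in scale with $k$ fixed give no warning of it. The relevant parameter is $R\log k$.

These are worst-case statements about the ratio of residuals. They do not say that typical data behave in this way, or that the explained variance is poor. At small radius the hyperbolic examples need very many components, although at large radius two components already give a large ratio. We have not determined the best constant in Theorem 1 or closed the gap between the exponents in Theorem 2(c), and we have not treated the form of PGA that maximizes projected variance.

For applications in spheres and hyperbolic spaces there is a simple safeguard. One can evaluate the intrinsic residuals of both $V_k$ and $\hat V_k$ and keep the better subspace. By (1), this restores a guarantee that does not depend on $k$.

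## References

[1] J.R. Angelos, C.C. Cowen, and S.K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl. **170** (1992), 117–135.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal. **43** (2011), 1457–1472.

[3] R. Chakraborty, D. Seo, and B.C. Vemuri, *An efficient exact-PGA algorithm for constant curvature manifolds*, arXiv:1603.03984 (2016).

[4] J. Damon and J.S. Marron, *Backwards principal component analysis and principal nested relations*, J. Math. Imaging Vision **50** (2014), 107–114.

[5] C. De Sa, A. Gu, C. Ré, and F. Sala, *Representation tradeoffs for hyperbolic embeddings*, arXiv:1804.03329 (2018).

[6] P.L. Duren, *Theory of $H^p$ spaces*, Academic Press, 1970.

[7] P.L. Duren, *Univalent functions*, Springer, 1983.

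[8] P.T. Fletcher and S. Joshi, *Principal geodesic analysis on symmetric spaces: Statistics of diffusion tensors*, Lecture Notes in Computer Science, vol. 3117, Springer, 2004, pp. 87–98.

[9] P.T. Fletcher, C. Lu, S.M. Pizer, and S. Joshi, *Principal geodesic analysis for the study of nonlinear statistics of shape*, IEEE Trans. Med. Imaging **23** (2004), 995–1005.

[10] S. Jung, I.L. Dryden, and J.S. Marron, *Analysis of principal nested spheres*, Biometrika **99** (2012), 551–568.

[11] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull. **9** (1966), 757–801.

[12] H. Karcher, *Riemannian center of mass and mollifier smoothing*, Comm. Pure Appl. Math. **30** (1977), 509–541.

[13] B.S. Kashin and A.A. Saakyan, *Orthogonal series*, American Mathematical Society, 1989.

[14] D. Lazar and L. Lin, *Scale and curvature effects in principal geodesic analysis*, J. Multivariate Anal. **153** (2017), 64–82.

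[15] F. Liao, J.L. Kim, C. Barnum, and A. Kyrillidis, *On the error-propagation of inexact Hotelling's deflation for principal component analysis*, arXiv:2310.04283 (2023).

[16] Z. Nehari, *Conformal mapping*, McGraw-Hill, 1952.

[17] X. Pennec, *Barycentric subspace analysis on manifolds*, Ann. Statist. **46** (2018), 2711–2746.

[18] L. Reichel and L.N. Trefethen, *Eigenvalues and pseudo-eigenvalues of Toeplitz matrices*, Linear Algebra Appl. **162–164** (1992), 153–185.

[19] S. Sommer, F. Lauze, S. Hauberg, and M. Nielsen, *Manifold valued statistics, exact principal geodesic analysis and the effect of linear approximations*, Proceedings of ECCV 2010, Part VI, Springer, 2010, pp. 43–56.

[20] S. Sommer, F. Lauze, and M. Nielsen, *Optimization over geodesics for exact principal geodesic analysis*, Adv. Comput. Math. **40** (2014), 283–313.

[21] P. Tabaghi, M. Khanzadeh, Y. Wang, and S. Mirarab, *Principal component analysis in space forms*, arXiv:2301.02750 (2023).
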